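\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,tikz}

\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf Generic Global Weak Rigidity Is coNP-Hard: Graphs in the Plane, and Frameworks in Every Dimension $d\ge2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak rigidity theory specifies a formation by distances and unsigned subtended angles. In this paper, we ask which constraint graphs determine the shape of every generic formation. For distance constraints and for bearing constraints, this can be decided efficiently. We prove that for weak rigidity in the plane it is coNP-hard. Hardness holds even with no distance constraint, a bounded number of angles per agent, and a sensing graph built by Henneberg $0$-extensions. The problem is coNP-complete when the sensing graph is a triangulated Laman graph and at most one distance is given. Under standard complexity assumptions, these results exclude any efficient characterization by a rank test, a Henneberg-type construction, or a conversion of angles into distances. Finally, in $\R^d$ for every $d\ge2$, we prove coNP-hardness for generic frameworks whose approximate positions are part of the input.
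\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}

A formation controller or a localization algorithm enforces a set of constraints, and the designer must know whether they admit more than one shape. For generic formations this question is well understood under the classical constraints. Global rigidity under \emph{distance} constraints depends only on the graph, and it has a randomized polynomial-time rank test in every dimension \cite{connelly,ght}. In the plane it also has a combinatorial characterization and a Henneberg-type construction \cite{hendrickson,jj}. Under \emph{bearing} constraints, uniqueness is decided by the rank of the bearing rigidity matrix \cite{zz}. Hardness results for distances, such as that of \cite{saxe}, rely on non-generic positions.

\emph{Weak rigidity} \cite{park} adds unsigned subtended angles, which agents can measure without a common frame or a common sense of rotation. In \cite{park}, both sides of each angle are distance constraints, so the law of cosines reduces the theory to distance rigidity. Kwon, Trinh, Oh, Zhao and Ahn \cite{kwon} removed this requirement. They gave a rank test for infinitesimal weak rigidity and a modified Henneberg construction, and they treated global weak rigidity in $\R^3$ by replacing each angle with its opposite edge. That replacement still needs the two sides of the angle to have fixed lengths. For general constraint sets, global weak rigidity is defined in \cite{kwonahn}, and sufficient conditions for uniqueness in related angle models appear in \cite{jing,chen}.

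The strongest results that we know concern the case in which \emph{all} angles between adjacent edges of a sensing graph are given. A generic planar formation is then determined up to similarity exactly when the graph has a spanning Laman subgraph. This was shown for signed angles in \cite{signed}, and recently for unsigned angles in \cite{huang}. It is natural to expect a similar criterion for the arbitrary angle sets of \cite{kwon}. We show that no efficient criterion exists unless $\mathrm{P}=\mathrm{NP}$.

This paper makes three contributions. First, we prove that it is coNP-hard to decide whether every generic planar framework of a given graph is globally weakly rigid. The hard graphs have only angle constraints and bounded degree. Their generic frameworks are all infinitesimally weakly rigid, and they would have a unique shape if the angles were signed. Second, we prove that the problem is coNP-complete when the sensing graph is a triangulated Laman graph and at most one distance is given. Finally, for every $d\ge2$, we prove that global weak rigidity in $\R^d$ is coNP-hard to decide for the generic frameworks in a given neighborhood, even though they all have the same answer.

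The closest hardness result is due to Garamv\"olgyi \cite{tensegrity}, who proved that it is coNP-hard to decide whether every generic realization of a tensegrity graph is globally rigid. Tensegrity constraints include inequalities, whereas all of our constraints are equations. The source of hardness here is that an angle confines an agent to a ray rather than to a line.

Section \ref{Sec:background} recalls the definitions and states the problem. Section \ref{Sec:signs} describes the sign ambiguities of generic frameworks. Section \ref{Sec:construction} constructs graphs whose ambiguities can be prescribed, and Section \ref{Sec:plane} derives the results in the plane. Section \ref{Sec:space} treats $\R^3$ and general $\R^d$, and Section \ref{Sec:conclusion} concludes.

\emph{Preliminaries and Notations}: A graph is a triple $\G=(\V,\E,\A)$, where $\V=\{1,\dots,n\}$ with $n\ge3$, $\E$ is a set of pairs, and $\A$ is a set of triples $(k,i,j)$ of distinct vertices. A configuration $\p\in\R^{dn}$ consists of $n$ distinct points, and $(\G,\p)$ is a framework. The angle between $\p_i-\p_k$ and $\p_j-\p_k$ is $\theta^k_{ij}\in[0,\pi]$. A configuration is \emph{generic} if its coordinates are algebraically independent over $\mathbb{Q}$. Congruences and similarities may reverse orientation. We write $ij$ for the pair $\{i,j\}$, and $\triangle$ for symmetric difference.

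A \emph{$0$-extension} adds a new vertex joined to two existing vertices. We call an ordinary graph \emph{sequential} if it is obtained from a single edge by $0$-extensions. It is a \emph{triangulated Laman graph} if, in addition, the two existing vertices are adjacent at each step.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background of Global Weak Rigidity}
\label{Sec:background}

In this section, we recall the notions of \cite{kwon,kwonahn} and state the problem.

\begin{definition}
Frameworks $(\G,\p)$ and $(\G,\q)$ are \emph{strongly equivalent} if they have the same distance for each pair in $\E$ and the same angle $\theta^k_{ij}$ for each $(k,i,j)\in\A$.
\end{definition}

\begin{definition}[Global weak rigidity]
A framework is \emph{globally weakly rigid} in $\R^d$ if every strongly equivalent framework in $\R^d$ is congruent to it, or similar to it when $\E=\emptyset$. A graph $\G$ is \emph{generically globally weakly rigid} (GGWR) in $\R^d$ if $(\G,\p)$ is globally weakly rigid for every generic $\p$.
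\end{definition}

\begin{problem}\label{Prob}
Given $\G$, decide whether it is GGWR in $\R^2$.
\end{problem}

A single distance only fixes the scale. Thus a graph with $|\E|=1$ is GGWR if and only if $(\V,\emptyset,\A)$ is. We assume $d=2$ and $\E=\emptyset$ in the proofs of Sections \ref{Sec:signs}--\ref{Sec:plane}.

\begin{definition}
The \emph{arms} of an angle $(k,i,j)$ are the pairs $ki$ and $kj$. The \emph{sensing graph} $H$ has vertex set $\V$, and its edges are the arms of the angles in $\A$. The \emph{angle graph} $\Gamma$ has the arms as its nodes, and each angle in $\A$ is an edge joining its two arms (cf.\ \cite{dewar}).
\end{definition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sign Ambiguities of Subtended Angles}
\label{Sec:signs}

In this section, we compare a generic configuration $\p$ with a second configuration $\q$. Identify $\R^2$ with $\mathbb{C}$. For $e=ij$ with $i<j$, put
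$$
u_e=\frac{\p_j-\p_i}{\|\p_j-\p_i\|},\qquad u'_e=\frac{\q_j-\q_i}{\|\q_j-\q_i\|}.
$$
We say that $Q\in O(2)$ \emph{carries} $e$ if $u'_e=Qu_e$. Let $M_e:z\mapsto u_e^2\bar z$ be the reflection that fixes $u_e$.

\subsection{Generic Directions}

\begin{lemma}\label{Lem:indep}
If $\p$ is generic and $\prod_e u_e^{k_e}=\pm1$ for integers $k_e$, then every $k_e$ is zero.
\end{lemma}
\begin{proof}
Squaring gives
$$
\prod_{i<j}\Big(\frac{\p_j-\p_i}{\bar\p_j-\bar\p_i}\Big)^{k_{ij}}=1.
$$
The $2n$ numbers $\p_i,\bar\p_i$ are algebraically independent, so this is an identity of rational functions. No two of its linear factors are proportional, and unique factorization gives the result.
\end{proof}

\begin{lemma}\label{Lem:words}
Let $\p$ be generic.
\begin{itemize}
\item[(i)] No product of reflections $M_e$ maps a vector $u_f$ to $-u_f$.
\item[(ii)] If two such products, each without repeated factors, are equal, then they have the same set of factors.
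\end{itemize}
\end{lemma}
\begin{proof}
The product $M_{e_1}\cdots M_{e_r}$ is $z\mapsto cz$ or $z\mapsto c\bar z$, where $c=u_{e_1}^2u_{e_2}^{-2}u_{e_3}^2\cdots$. If it maps $u_f$ to $-u_f$, then a monomial in the $u_e$ equals $-1$. By Lemma \ref{Lem:indep}, all exponents of this monomial vanish, so it equals $1$, a contradiction. For (ii), equal products have equal $c$, and Lemma \ref{Lem:indep} shows that $c$ determines its exponents.
\end{proof}

Suppose that $(\G,\q)$ is strongly equivalent to the generic framework $(\G,\p)$. For an angle $a$ with arms $e$ and $f$, equality of cosines means
\begin{equation}\label{eq:sign}
u'_f/u'_e=(u_f/u_e)^{\varepsilon_a},\qquad \varepsilon_a\in\{1,-1\}.
\end{equation}
The sign $\varepsilon_a$ is unique because $u_f\neq\pm u_e$. The next lemma is a version of the cycle argument in \cite[Lemma 3.11]{huang}.

\begin{lemma}\label{Lem:cycle}
The signs $\varepsilon_a$ are constant on each cycle of $\Gamma$, and a unique $Q\in O(2)$ carries all arms of the cycle.
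\end{lemma}
\begin{proof}
Let the cycle be $e_1,\dots,e_k$, with sign $\varepsilon_i$ between $e_i$ and $e_{i+1}$. Multiplying (\ref{eq:sign}) around the cycle gives $\prod_i u_{e_i}^{\varepsilon_{i-1}-\varepsilon_i}=1$. By Lemma \ref{Lem:indep}, the signs agree. Hence $u'_e/u_e$ or $u'_eu_e$ is constant on the cycle, which gives a rotation or a reflection $Q$. It is unique because $u_{e_1}$ and $u_{e_2}$ are not parallel.
\end{proof}

\subsection{Adding One Agent}

\begin{lemma}\label{Lem:sequential}
Let $H$ be sequential and let $\p$ be generic. If one matrix $Q$ carries every arm, then $\q$ is similar to $\p$. If $\Gamma$ is connected, then $(\G,\p)$ is infinitesimally weakly rigid, i.e., its infinitesimal motions are combinations of translations, rotations and scalings.
\end{lemma}
\begin{proof}
After a similarity, $Q=I$ and $\q$ agrees with $\p$ on the first edge. Each later vertex is the intersection of the same two non-parallel lines in both configurations. Thus $\q=\p$.

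No angle of $\p$ equals $0$ or $\pi$. If $\Gamma$ is connected, an infinitesimal motion preserving the cosines therefore turns all arms at the same rate. Subtract a trivial motion so that this rate is zero and the first edge is at rest. By the same induction, each later velocity is parallel to two non-parallel arms, and so it vanishes.
\end{proof}

The following lemma adds a vertex to both configurations at once.

\begin{lemma}\label{Lem:extend}
Let $\p$ be generic, let $\q$ be any configuration on the same vertices, and let $a\ne b$. Suppose that $Q,R\in O(2)$ satisfy one of the following conditions:
\begin{itemize}
\item[(i)] $R=Q$, and $-Q$ does not carry $ab$;
\item[(ii)] $Q$ carries $ab$, and $R\notin\{-Q,\,QM_{ab}\}$.
\end{itemize}
Then $\p$ and $\q$ extend to a new vertex $\nu$ so that $\p$ stays generic, the points of $\q$ stay distinct, $Q$ carries $a\nu$, and $R$ carries $b\nu$.
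\end{lemma}
\begin{proof}
Applying $Q^{-1}$ to $\q$, we may assume $Q=I$. Put $z=\p_b-\p_a$ and $z'=\q_b-\q_a$. We seek unit vectors $g,g'$ such that each of the following pairs of open rays crosses transversally:
\begin{align}
&\p_a+\R_{>0}\,g\quad\text{and}\quad \p_b+\R_{>0}\,g',\label{eq:raysp}\\
&\q_a+\R_{>0}\,g\quad\text{and}\quad \q_b+\R_{>0}\,Rg'.\label{eq:raysq}
\end{align}

In case (i), the nonzero vectors $z,z'$ do not point in opposite directions. They therefore lie inside a sector of angle less than $\pi$. Let $g$ and $-g'$ span its sides. Both $z$ and $z'$ then have the form $sg-tg'$ with $s,t>0$, as required.

In case (ii), $z'$ is a positive multiple of $z$. Let $N$ be a unit normal to $z$. The only orthogonal matrices with $R^\top N=-N$ are $-I$ and $M_{ab}$, and both are excluded. Hence some $g'$ satisfies $N^\top g'>0$ and $N^\top Rg'>0$. Any $g$ with $N^\top g>0$ that is close enough to $z/\|z\|$ now works.

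Transversal crossings persist when $g$ and $g'$ are perturbed. Thus the crossing point $\p_\nu$ of (\ref{eq:raysp}) can be chosen freely in an open set. The crossing point $\q_\nu$ of (\ref{eq:raysq}) determines $(g,g')$, and hence $\p_\nu$. So only finitely many choices make $\q_\nu$ coincide with an earlier point. We avoid these and choose $\p_\nu$ so that $\p$ stays generic.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Henneberg Construction with Guards}
\label{Sec:construction}

Two cycles of $\Gamma$ that share one arm $h$ can differ by the reflection $M_h$. A triangle built on $h$ can forbid this, as shown in Fig.~\ref{Fig:guard}. The obstruction disappears, for suitable positions, if one side of the triangle is also reflected in another arm. We use this to make one reflection conditional on others.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.85,dot/.style={circle,draw,fill=white,thick,inner sep=1.6pt}]
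\node[dot,label=left:$a$] (a) at (0,0) {};
\node[dot,label=right:$b$] (b) at (2.4,0) {};
\node[dot,label=above:$\nu$] (v) at (1.4,1.1) {};
\draw (a)--node[below]{$h$}(b);
\draw (a)--node[above left]{$B$}(v);
\draw (b)--node[above right]{$C$}(v);
\node[dot,label=left:$a$] (c) at (4.6,0) {};
\node[dot,label=right:$b$] (d) at (7,0) {};
\draw (c)--node[above]{$h$}(d);
\draw[-latex,dashed] (c)--(6,1.1);
\draw[-latex,dashed] (d)--(6,-1.1);
\end{tikzpicture}
\caption{A guard (left). If the arm $b\nu$ alone is reflected in $h$, the two rays cannot meet (right).}
\label{Fig:guard}
\end{figure}

\begin{definition}[Flip system]
A \emph{flip system} consists of the following data.
\begin{itemize}
\item A rooted tree, whose nodes are called \emph{classes}. The root is $O$, and the parent of $B\ne O$ is $B^-$.
\item A label $h(B)$, called a \emph{hinge}, for each $B\neq O$. Classes with the same hinge must have the same parent. The hinge $h(B)$ \emph{belongs to} $B$ and to $B^-$, and its \emph{depth} is the depth of $B$.
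\item A set of \emph{guards} $(h;B,C)$, where $B\ne C$ are classes and $h$ belongs to $B$.
\end{itemize}
A \emph{state} assigns $y(B)\in\{0,1\}$ to each $B\ne O$. Let $w(B)$ be the set of hinges $h(B')$ with $y(B')=1$, where $B'\ne O$ runs over the path from $O$ to $B$, including $B$. A guard $(h;B,C)$ is \emph{violated} if
\begin{equation}\label{eq:violated}
w(C)=w(B)\,\triangle\,\{h\}.
\end{equation}
A state is \emph{admissible} if it violates no guard.
\end{definition}

The zero state is always admissible. We build a graph from a flip system in three steps, and we place each arm in one or more classes.

\emph{Step 1 (hinges).} List the hinges $h_1,\dots,h_s$ by nondecreasing depth. Start with an arm $v_{-1}v_0$ in class $O$. For $r=1,\dots,s$, write $h_r=h(B)$, join a new vertex $v_r$ to $v_{r-2}$ and $v_{r-1}$, and place both new arms in $B^-$. Identify $h_r$ with the arm $v_{r-1}v_r$, and place this arm in every class to which $h_r$ belongs.

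\emph{Step 2 (guards).} For each guard $(h;B,C)$ with $h=ab$, join a new vertex $\nu$ to $a$ and $b$. Place $a\nu$ in $B$ and $b\nu$ in $C$.

The arms built so far are the \emph{core arms}. They form a triangulated Laman graph, and every class contains at least one of them.

\emph{Step 3 (links).} Order the core arms of each class $B$ cyclically. Between each core arm $f$ and its successor $f'$, insert a sequence of new arms of class $B$. We use one of two kinds of link.
\begin{itemize}
\item \emph{Short link.} Let $f=aa'$, and let $b$ be an end of $f'$. Join a new vertex $c$ to $a$ and $a'$, and then a new vertex $\nu$ to $c$ and $b$. The sequence is $ac,\ a'c,\ c\nu,\ \nu b$.
\item \emph{Triangular link.} Take a path $a_0a_1\cdots a_r$ of core arms, $r\ge1$, from an end of $f$ to an end of $f'$. For each $t$, join a new vertex $\nu_t$ to $a_{t-1}$ and $a_t$. The sequence is $a_0\nu_1,\ \nu_1a_1,\ a_1\nu_2,\dots,\nu_ra_r$.
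\end{itemize}

The arms of each class now form a cyclic sequence in which consecutive arms share a vertex. Let $\A$ consist of the angles between consecutive arms, and put $\G=(\V,\emptyset,\A)$. Each class is a cycle of $\Gamma$, and the hinges make $\Gamma$ connected. The sensing graph is sequential. With triangular links it is a triangulated Laman graph.

\begin{theorem}\label{Thm:flip}
With either kind of link, $\G$ is GGWR in $\R^2$ if and only if the zero state is the only admissible state.
\end{theorem}
\begin{proof}
For a state $y$ and a generic $\p$, define
\begin{equation}\label{eq:Q}
Q_O=I,\qquad Q_B=Q_{B^-}M_{h(B)}^{\,y(B)}.
\end{equation}
Thus $Q_B$ is the product of the reflections in the hinges of $w(B)$, in order of depth. If $h$ belongs to $B$, then $h$ is deeper than every other hinge in $w(B)$. Hence $Q_BM_h$ is the product, in order of depth, over $w(B)\triangle\{h\}$. By Lemma \ref{Lem:words}(ii),
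\begin{equation}\label{eq:guard}
(h;B,C)\text{ is violated}\iff Q_C=Q_BM_h.
\end{equation}

i) Suppose that only the zero state is admissible. Let $(\G,\q)$ be strongly equivalent to a generic $(\G,\p)$. By Lemma \ref{Lem:cycle}, the arms of each class $B$ are carried by one matrix $Q_B$. After an orthogonal transformation of $\q$, we have $Q_O=I$. Both $Q_B$ and $Q_{B^-}$ carry $h(B)$, so $Q_{B^-}^{-1}Q_B$ is $I$ or $M_{h(B)}$. Therefore (\ref{eq:Q}) holds for some state $y$.

Assume that $y$ violates a guard $(h;B,C)$ with triangle $ab\nu$. Since $Q_B$ carries $ab$ and $a\nu$, the orientation of this triangle in $\q$ is $\det Q_B$ times its orientation in $\p$. By (\ref{eq:guard}), $Q_C$ carries $ab$ as well as $b\nu$. The same factor therefore equals $\det Q_C=-\det Q_B$, a contradiction. So $y$ is admissible, and $y=0$. Every $Q_B$ is then $I$, and $\q$ is similar to $\p$ by Lemma \ref{Lem:sequential}.

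ii) Suppose that $y\ne0$ is admissible. We place the vertices in the order of the construction, starting with $\q=\p$ on two generic points. We keep $\p$ generic and the points of $\q$ distinct, and we ensure that $Q_B$ carries every placed arm of class $B$. Here $Q_B$ is defined by (\ref{eq:Q}) as soon as $h(B)$ is placed. The order in Step 1 ensures that each matrix is defined before it is needed.

A vertex from Step 1 or from a triangular link has both arms in one class $B$. It is attached to the ends of an existing arm $e$, which is carried by some $Q_{B'}$. Lemma \ref{Lem:words}(i) gives $Q_B^{-1}Q_{B'}u_e\ne-u_e$, so $-Q_B$ does not carry $e$. Lemma \ref{Lem:extend}(i) places the vertex. If a new arm is a hinge, then by (\ref{eq:Q}) it is also carried by the matrices of its other classes.

For a guard $(h;B,C)$, the matrix $Q_B$ carries $h$. We have $Q_C\ne Q_BM_h$ by (\ref{eq:guard}), and $Q_C\neq-Q_B$ by Lemma \ref{Lem:words}(i). Lemma \ref{Lem:extend}(ii) places its vertex.

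For a short link of class $B$, we have $\q_{a'}-\q_a=\kappa Q_B(\p_{a'}-\p_a)$ with $\kappa>0$. Choose a generic $\p_c$ and put
$$
\q_c=\q_a+\kappa Q_B(\p_c-\p_a).
$$
Then $Q_B$ carries $ac$ and $a'c$. If $\|\p_c\|$ is large, then $\q_c$ differs from all earlier points, and $\q_b-\q_c$ has positive inner product with $Q_B(\p_b-\p_c)$. Thus $-Q_B$ does not carry $cb$, and Lemma \ref{Lem:extend}(i) places $\nu$.

In the resulting configurations, the two arms of each angle are carried by a common matrix. Hence $(\G,\q)$ is strongly equivalent to $(\G,\p)$. Each class contains two non-parallel arms, so a similarity from $\p$ to $\q$ would force all $Q_B$ to be equal. This is impossible because $y\ne0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Global Weak Rigidity Problem in the Plane}
\label{Sec:plane}

\subsection{Hardness}

Let $F$ be a Boolean formula in conjunctive normal form with $m\ge1$ clauses $\ell_{j1}\vee\ell_{j2}\vee\ell_{j3}$. Deciding whether $F$ is satisfiable is NP-complete \cite{gj}. We define a flip system from $F$.

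For each variable $x$, the root has two children $L_x$ and $L_{\bar x}$ with a common hinge $h_x$, and $L_x$ has a child $W_x$. For each clause $j$, there is a path $O,Z_{j1},Z_{j2},Z_{j3}$. No hinges other than the $h_x$ are repeated.

Given a state, call a literal $\ell$ \emph{selected} if $y(L_\ell)=1$. Call clause $j$ \emph{active} if $y(Z_{jk})=1$ for some $k$, and call the least such $k$ its \emph{index}. There are five kinds of guards. We list each with the condition under which it is violated, which follows directly from (\ref{eq:violated}).
\begin{itemize}
\item[(g1)] $(h_x;O,W_x)$: $y(L_x)=1$ and $y(W_x)=0$.
\item[(g2)] $(h(W_x);W_x,L_{\bar x})$: $y(W_x)=1$ and $y(L_x)=y(L_{\bar x})$.
\item[(g3)] $(h_x;L_\ell,Z_{13})$ for $\ell\in\{x,\bar x\}$: $\ell$ is selected and clause $1$ is not active.
\item[(g4)] $(h(Z_{jk});Z_{jk},L_{\ell_{jk}})$: clause $j$ is active with index $k$, and $\ell_{jk}$ is not selected.
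\item[(g5)] $(h(Z_{jk});Z_{jk},Z_{j+1,3})$ for $j<m$: clause $j$ is active with index $k$, and clause $j+1$ is not active.
\end{itemize}

\begin{lemma}\label{Lem:sat}
This flip system has a nonzero admissible state if and only if $F$ is satisfiable.
\end{lemma}
\begin{proof}
Given a satisfying assignment, select the true literals and put $y(W_x)=y(L_x)$. In each clause put $y(Z_{jk})=1$ for exactly one $k$, chosen so that $\ell_{jk}$ is true. This state is nonzero and violates no guard.

Conversely, let $y\ne0$ be admissible. If some $y(W_x)=1$, then (g2) gives a selected literal. If some clause is active, then (g4) does. So in every case some literal is selected. By (g3) and (g5), all clauses are active, and by (g4) each contains a selected literal. By (g1) and (g2), $x$ and $\bar x$ are never both selected. The selected literals therefore extend to a satisfying assignment.
\end{proof}

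\begin{theorem}\label{Thm:hard}
Problem \ref{Prob} is coNP-hard. This holds even when $\E=\emptyset$, the sensing graph is sequential with maximum degree at most $38$, each arm occurs in at most six angles, and every generic framework is infinitesimally weakly rigid.
\end{theorem}
\begin{proof}
Apply the construction of Section \ref{Sec:construction} with short links. It takes polynomial time. By Theorem \ref{Thm:flip} and Lemma \ref{Lem:sat}, the graph is GGWR if and only if $F$ is unsatisfiable. Lemma \ref{Lem:sequential} gives infinitesimal weak rigidity.

A hinge lies in at most three classes and has at most three guards. Every other arm lies in one class. Thus each arm occurs in at most six angles. A core vertex meets at most two hinges and at most eight other core arms, which gives at most $14$ pairs of an arm and a class containing it. Each such pair adds at most two link arms at the vertex, so its degree is at most $10+28=38$. Link vertices have degree at most three.
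\end{proof}

In these graphs $\Gamma$ is connected. If the angles were signed, one rotation would carry all arms, and Lemma \ref{Lem:sequential} would give a unique shape. The hardness is therefore caused entirely by the missing signs.

\subsection{Triangulated Laman Graphs}

For triangulated sensing graphs, we can determine the complexity exactly. No degree bound is imposed here.

\begin{theorem}\label{Thm:complete}
Problem \ref{Prob} is coNP-complete for graphs with $|\E|\le1$ whose sensing graph is a triangulated Laman graph.
\end{theorem}
\begin{proof}
Hardness follows as in Theorem \ref{Thm:hard}, using triangular links. It remains to find a short certificate that a graph is not GGWR. We may assume $\E=\emptyset$.

Write the directions of the arms as $u_e=\exp(\mathrm{i}\pi\phi_e)$. Let $\Omega$ be the set of real vectors $\phi$ arising from placements of $\V$ in which no triangle of $H$ is degenerate. Three directions, taken in cyclic order, form such a triangle exactly when the three turning angles all lie in $(0,\pi)$ or all lie in $(-\pi,0)$, modulo $2\pi$. The triangles of $H$ can be placed one after another. Hence $\phi\in\Omega$ if and only if each triangle passes this test, and the placement is then unique up to translation and scaling. In particular, $\Omega$ is open, and $\phi$ gives local coordinates on these placements modulo translation and scaling.

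If $\Gamma$ is disconnected, a small rotation of the arms of one component preserves all angles and changes the shape. In this case $\G$ is not GGWR. Assume now that $\Gamma$ is connected.

Call $\varepsilon\in\{\pm1\}^{\A}$ \emph{consistent} if there is a linear map $L$ such that
$$
(L\phi)_f-(L\phi)_e=\varepsilon_a(\phi_f-\phi_e)
$$
for every $\phi$ and every angle $a$ with arms $e,f$. Fix an arm $e_0$ and require $(L\phi)_{e_0}=0$. A spanning tree of $\Gamma$ then determines $L$, whose entries are integers of absolute value at most $2$. So consistency can be checked in polynomial time. Modulo constant vectors, $L$ only changes the signs of the differences along the tree, and hence it is invertible. We claim that $\G$ is not GGWR if and only if
\begin{equation}\label{eq:certificate}
\phi\in\Omega\quad\text{and}\quad L\phi\in\Omega
\end{equation}
for some $\phi$ and some nonconstant consistent $\varepsilon$.

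Let $(\G,\q)$ be strongly equivalent but not similar to a generic $(\G,\p)$. The signs in (\ref{eq:sign}) are consistent by Lemma \ref{Lem:cycle}, and they are nonconstant by Lemma \ref{Lem:sequential}. After a rotation, $\q$ has directions $L\phi$. For $e\neq f$, the expression $(L\phi)_f-(L\phi)_e$ is a nonzero integer linear form in $\phi$. By Lemma \ref{Lem:indep}, its value is not an integer. Thus no two arms of $\q$ are parallel, and (\ref{eq:certificate}) holds.

Conversely, (\ref{eq:certificate}) is an open condition. Placements with coincident points form a closed nowhere dense set, and $L$ is invertible modulo constants. We can therefore perturb $\phi$ so that it comes from a generic $\p$, and $L\phi$ comes from a configuration $\q$ with distinct points. These frameworks are strongly equivalent with signs $\varepsilon$. They are not similar, since a similarity has constant signs. This proves the claim.

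Since $L$ is integral, a solution of (\ref{eq:certificate}) may be taken with entries in $[0,2]$. Record the consecutive integers enclosing $\phi_f-\phi_e$ and $(L\phi)_f-(L\phi)_e$ for each two sides $e,f$ of each triangle. This gives $O(n)$ strict linear inequalities, with integer data of absolute value $O(n)$, that imply (\ref{eq:certificate}). A feasible system of this kind has a rational solution of polynomial bit length \cite{schrijver}. That solution and $\varepsilon$ form the certificate.
\end{proof}

The next corollary concerns the three tools used in \cite{kwon}: rank tests, Henneberg-type constructions, and conversion to distance constraints.

\begin{corollary}\label{Cor}
Consider the class of graphs that are GGWR in $\R^2$.
\begin{itemize}
\item[(i)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it has no randomized polynomial-time test. In particular, it cannot be recognized from the rank of an efficiently computable matrix at a random configuration.
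\item[(ii)] Unless $\mathrm{NP}=\mathrm{coNP}$, it is not the class generated by construction sequences of polynomial size that can be checked in polynomial time.
\item[(iii)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no polynomial-time conversion of $\G$ into a distance graph $\bar\G$ such that $\G$ is in the class exactly when $\bar\G$ is generically globally rigid in some fixed dimension. The graph $\bar\G$ may have additional vertices.
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) follows from Theorem \ref{Thm:hard}. In (ii), the construction sequences would put a coNP-hard problem in NP. In (iii), the randomized test of \cite{ght} applied to $\bar\G$ would give a test as in (i).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Global Weak Rigidity in Three and Higher Dimensions}
\label{Sec:space}

A designer often knows the approximate positions of the target formation. In this section, we show that global weak rigidity is hard to decide in this setting too, in $\R^3$ and in every other dimension $d\ge2$. The graphs now contain both distances and angles.

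\begin{theorem}\label{Thm:space}
For each $d\ge2$ there are a constant $\delta>0$ and a polynomial-time map from formulas $F$ to graphs $\G$ and points $\p^\circ_1,\dots,\p^\circ_n\in\mathbb{Z}^d$, not necessarily distinct, with the following property. For every generic $\p$ with $\max_i\|\p_i-\p_i^\circ\|<\delta$, the framework $(\G,\p)$ is globally weakly rigid in $\R^d$ if and only if $F$ is unsatisfiable.
\end{theorem}
\begin{proof}
i) \emph{A system of signs.} Introduce a sign $s_i\in\{\pm1\}$ for each literal, for each clause $c_j$, and for two further indices $\top$ and $\bot$. A triple $[i,j,k]$ denotes the condition $s_k\in\{s_i,s_j\}$. We impose
\begin{itemize}
\item $[\top,\bot,k]$ for every other index $k$;
\item $[x,\bar x,\bot]$ for every variable $x$;
\item $[\ell_{j1},\ell_{j2},c_j]$ and $[c_j,\ell_{j3},\top]$ for every clause.
\end{itemize}
Constant signs satisfy all conditions. In a nonconstant solution, $s_\top\ne s_\bot$. The literals with sign $s_\top$ then meet every clause and contain no complementary pair, so $F$ is satisfiable. Conversely, a satisfying assignment gives a nonconstant solution, where $s_{c_j}$ records the truth value of $\ell_{j1}\vee\ell_{j2}$.

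ii) \emph{The graph.} Take base vertices $b_1,\dots,b_d$ and constrain all distances among them. For each index $i$, take a vertex $v_i$ and constrain its distances to the base vertices. For each triple $[i,j,k]$, add two vertices $\mu,\nu$ and constrain the following angles:
\begin{itemize}
\item at $b_1$, between $\mu$ and each of $v_i$ and the other base vertices;
\item at $v_j$, between $b_1$ and $\mu$;
\item at $b_2$, between $\nu$ and each of $v_k$ and the other base vertices;
\item at $\mu$, between $b_2$ and $\nu$.
\end{itemize}
In $\p^\circ$, put $b_1$ at the origin and $b_{r+1}$ at $3\mathbf{e}_r$ for $1\le r<d$. All other points lie in the plane of $\mathbf{e}_1$ and $\mathbf{e}_d$, with coordinates
$$
v_i=(0,12),\qquad \mu=(3,3),\qquad \nu=(5,2).
$$

iii) \emph{The equivalent frameworks.} Let $\p$ be close to $\p^\circ$, and let $(\G,\q)$ be strongly equivalent to $(\G,\p)$. After a congruence, the base vertices are fixed. Each $v_i$ is then either fixed or reflected in their hyperplane. Record this by $s_i=1$ or $s_i=-1$. The $d$ angles at $b_1$ determine the ray from $b_1$ through $\mu$. It is the original ray if $s_i=1$, and its mirror image otherwise. Likewise, $s_k$ determines the ray from $b_2$ through $\nu$.

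Suppose that a ray from a point $a$ makes an angle $\alpha$ with $b-a$, and let $\beta\in(0,\pi)$. The ray contains a point that forms the angle $\beta$ with $a$ at $b$ if and only if
\begin{equation}\label{eq:asa}
\alpha>0\quad\text{and}\quad\alpha+\beta<\pi.
\end{equation}
That point is unique, and it is given by the law of sines.

We evaluate (\ref{eq:asa}) at $\p^\circ$. By mirror symmetry, assume $s_i=1$. For $\mu$, we have $\beta=\arctan(1/3)$, and $\alpha$ is $45^\circ$ or $135^\circ$. So $\mu$ always exists. It lies at $(3,3)$ if $s_j=1$ and at $(6,6)$ if $s_j=-1$. For $\nu$, the ray starts at $(3,0)$ with direction $(1,s_k)$, and $\beta=\arctan2$. Rounded to one decimal place, the angles are
$$
\begin{array}{rr|rr}
s_j&s_k&\alpha&\alpha+\beta\\ \hline
1&1&45.0^\circ&108.4^\circ\\
1&-1&135.0^\circ&198.4^\circ\\
-1&1&18.4^\circ&81.9^\circ\\
-1&-1&108.4^\circ&171.9^\circ
\end{array}
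$$
Thus $\nu$ exists exactly when $[i,j,k]$ holds. All the inequalities are strict, and each triple involves at most $d+5$ points. The conclusion therefore persists for all $\p$ within a distance $\delta$ that depends only on $d$.

It follows that the placements satisfying the constraints, with the base fixed, correspond bijectively to the solutions $s$. We can recover $\p$ from such a placement $\q$ by reflections and the law of sines. The coordinates of $\p$ are therefore algebraic over those of $\q$. If $\p$ is generic, then so is $\q$, and its points are distinct.

Constant signs give $\p$ and its mirror image. Nonconstant signs change the distance between some $v_i$ and $v_j$. The theorem now follows from part i).
\end{proof}

If each $\nu$ is moved along its ray close to $b_2$, then $\beta$ is small and every sign pattern occurs. For unsatisfiable $F$, the same graph thus has generic frameworks that are globally weakly rigid and generic frameworks that are not. Global rigidity under distances is a generic property \cite{ght}. Hence the equivalence between $(\G,\p)$ and a distance framework $(\bar\G,\p)$ in \cite[Sec.~VI-B]{kwon} cannot extend to arbitrary angle sets, however $\bar\G$ is chosen from $\G$.

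%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONCLUSIONS}
\label{Sec:conclusion}

We studied when distances and unsigned angles determine a unique formation shape. First, deciding this for all generic planar frameworks of a graph is coNP-hard, even with angle constraints only and bounded degree. Second, the problem is coNP-complete for triangulated Laman sensing graphs with at most one distance. Finally, in every dimension $d\ge2$, it is coNP-hard for generic frameworks near given positions.

Three questions remain open here. We do not know whether the problem for graphs is hard when $d\ge3$, or whether Problem \ref{Prob} lies in coNP in general. We also do not know the complexity of deciding whether a graph has \emph{at least one} globally weakly rigid generic framework.

\end{document}
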